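# A Short Proof of the Oracle Properties of Interquantile Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interquantile shrinkage fits a linear model at several quantile levels jointly and penalizes the slope differences between neighboring levels. Jiang, Wang and Bondell (2013) stated oracle properties for two such estimators, the fused adaptive lasso and the fused adaptive sup-norm. Results of this kind are usually proved by expanding the objective function, applying an argmin theorem, and treating the exact zeros separately. We obtain the rate, the zeros and the normal limit from one inequality, which compares an arbitrary point with its projection onto a small disc in the true parameter subspace. The only probabilistic tools are Chebyshev's inequality and the central limit theorem. The setting is the original one: fixed numbers of predictors and quantile levels, independent responses, regularity conditions on the densities and the design, and a penalty level $n\lambda_n$ with $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. The printed statements require corrections to the scale of the penalty, a rank condition and the limiting covariance. We show why each is needed and prove the corrected theorems.

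**Key Words:** Adaptive lasso; Fused lasso; Oracle; Projection; Quantile regression; Sup-norm.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) allows the effect of a predictor to change with the quantile level. When some effects do not change, estimating them jointly can improve efficiency. Zou and Yuan (2008) studied the case in which all slopes are common to all levels. Jiang, Wang and Bondell (2013), henceforth JWB, let the data decide which slopes are common by penalizing their successive differences. Their main results, Theorems 1 and 2, are oracle properties. The zero differences, or zero groups of differences, are identified with probability tending to one, and the remaining parameters have the same normal limit as if this structure were known.

Proofs of oracle properties generally proceed in stages. Fan and Li (2001) established root-$n$ consistency, then sparsity, and then normality. Zou (2006) derived the limiting distribution of the adaptive lasso by epi-convergence and then obtained sparsity from the optimality conditions. For the quantile loss, Zou and Yuan (2008) and Wu and Liu (2009) relied on convexity arguments of the type developed by Pollard (1991), Hjort and Pollard (1993) and Knight (1998). Hejný, Wallin and Bogdan (2025) treated general losses with nonadaptive penalties by empirical process methods.

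The separate treatment of sparsity has a simple cause. An expansion of the objective function with an $o_p(1)$ error can show that a coefficient is small, but it does not by itself show that the coefficient is zero. Exact zeros require control of the slope of the loss.

In this paper, we control only the slope and use it for every conclusion. We place a small disc in the true parameter subspace, centered at the linear approximation to the oracle estimator. With probability tending to one, projection onto this disc strictly improves every point outside it. All minimizers therefore lie in the disc, which gives sparsity and asymptotic normality together. The argument covers both penalties, any fixed number of predictors and any pattern of zero differences. It also covers the initial estimator and the oracle estimators, so no asymptotic theory of quantile regression is imported. We work under the conditions of JWB, with the corrections explained in Section 3.3.

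Section 2 defines the estimators and describes the method of proof. Section 3 states the results. Section 4 compares the argument with earlier ones and credits its ingredients. Complete proofs are in the appendix.

## 2 Proposed Method

### 2.1 Model Setup

Fix $p\ge1$, $K\ge2$ and levels $0<\tau_1<\dots<\tau_K<1$. The responses $y_1,\dots,y_n$ are independent, and the covariates $\mathbf x_i\in\mathbb R^p$ are fixed or conditioned upon. The model is

$$
\Pr(y_i\le \alpha_k+\mathbf x_i^T\boldsymbol\beta_k)=\tau_k,\qquad k=1,\dots,K. \tag{1}
$$

Put $\mathbf d_1=\boldsymbol\beta_1$ and $\mathbf d_k=\boldsymbol\beta_k-\boldsymbol\beta_{k-1}$ for $k\ge2$, with entries $d_{k,l}$. The parameter is

$$
\theta=(\alpha_1,\dots,\alpha_K,\mathbf d_1^T,\dots,\mathbf d_K^T)^T\in\mathbb R^m,\qquad m=(p+1)K,
$$

and its true value is $\theta_0$. Define the matrix $T_k$ by $T_k\theta=(\alpha_k,\boldsymbol\beta_k^T)^T$. Let $z_{ik}=T_k^T(1,\mathbf x_i^T)^T$, so that $q_{ik}=z_{ik}^T\theta_0$ is the $\tau_k$th quantile of $y_i$. The combined loss is

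$$
L(\theta)=\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-z_{ik}^T\theta),\qquad \rho_\tau(r)=r\{\tau-I(r\le0)\}. \tag{2}
$$

A minimizer $\tilde\theta$ of $L$ is the conventional estimator, which fits each level separately.

For a set $A$ of coordinates, a subscript $A$ denotes the corresponding subvector or principal submatrix. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

### 2.2 Penalized Joint Quantile Estimators

Both estimators of JWB minimize

$$
Q(\theta)=L(\theta)+n\lambda_n\sum_{G\in\mathcal G}\frac{\|\theta_G\|_\infty}{\|\tilde\theta_G\|_\infty}, \tag{3}
$$

where $\lambda_n>0$ and $\mathcal G$ is a family of disjoint blocks of coordinates.

- For the fused adaptive lasso $\hat\theta_{FAL}$, each $d_{k,l}$ with $k\ge2$ is a block.
- For the fused adaptive sup-norm $\hat\theta_{FAS}$, the blocks are $\theta_{(l)}=(d_{2,l},\dots,d_{K,l})^T$ for $l=1,\dots,p$.

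If $\tilde\theta_G=0$, the weight is infinite and forces $\theta_G=0$. We use the convention $\infty\cdot0=0$ throughout. Each minimization is a feasible linear program with a nonnegative objective, so minimizers exist. They need not be unique, and our results hold for any measurable choice.

JWB also consider the non-crossing constraints of Bondell, Reich and Wang (2010),

$$
\alpha_k-\alpha_{k-1}-\sum_{l=1}^p\max(-d_{k,l},0)\ge0,\qquad k=2,\dots,K. \tag{4}
$$

### 2.3 The Projection Argument

We work in the local coordinate $u=n^{1/2}(\theta-\theta_0)$. Write $L_n(u)=L(\theta_0+n^{-1/2}u)$, and define the score

$$
S_n(u)=n^{-1/2}\sum_{k=1}^K\sum_{i=1}^n z_{ik}\big\{I(y_i\le q_{ik}+n^{-1/2}z_{ik}^Tu)-\tau_k\big\}. \tag{5}
$$

For all real $r$ and $s$ we have $\rho_\tau(s)\ge s\{\tau-I(r\le0)\}$, with equality at $s=r$. Summing over the residuals gives

$$
L_n(u)-L_n(v)\ge S_n(v)^T(u-v)\qquad\text{for all }u,v. \tag{6}
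$$

We apply (6) with $v$ equal to the projection of $u$ onto the disc. The step $u-v$ has one component within the true subspace and one orthogonal to it. The first is nonzero only when $v$ is on the rim of the disc, where the score points outward and the penalty is negligible. Along the second, the penalty has a diverging slope and the score is bounded. Thus each component raises the objective. Since the score is evaluated only on the disc, no preliminary bound on the penalized estimator is needed.

## 3 Asymptotic Properties

The following conditions are assumed.

**(A1)** Each $y_i$ has a differentiable density $f_i$, and the derivatives are bounded uniformly in $i$. The values $f_i(q_{ik})$ are uniformly bounded away from zero and infinity.

**(A2)** $\max_{i\le n}\|\mathbf x_i\|=o(n^{1/2})$.

**(A3)** For each $k$, the limits
$$
\Gamma_k=\lim n^{-1}\sum_i z_{ik}z_{ik}^T,\qquad \Omega_k=\lim n^{-1}\sum_i f_i(q_{ik})z_{ik}z_{ik}^T
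$$
exist, and $\Omega=\sum_k\Omega_k$ is positive definite.

Because $T_k$ has full row rank, (A3) implies that $C=\lim n^{-1}\sum_i(1,\mathbf x_i^T)^T(1,\mathbf x_i^T)$ exists. Hence $n^{-1}\sum_i z_{ik}z_{ik'}^T$ converges to $\Gamma_{kk'}=T_k^TCT_{k'}$. Define

$$
V=\sum_{k=1}^K\sum_{k'=1}^K\{\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\}\Gamma_{kk'},\qquad \Sigma_A=\Omega_A^{-1}V_A\Omega_A^{-1}. \tag{7}
$$

### 3.1 Fused Adaptive Lasso Estimator

Let $\mathcal A_2$ be the set of pairs $(k,l)$ with $k\ge2$ for which the true $d_{k,l}$ is nonzero. Let $\mathcal A$ consist of these coordinates, the intercepts and the entries of $\mathbf d_1$. The oracle estimator $\hat\theta_{\mathcal A}$ minimizes $L$ with all other coordinates held at zero.

**Proposition 1.** *Under (1) and (A1)–(A3), $n^{1/2}(\hat\theta_{\mathcal A}-\theta_{0,\mathcal A})\xrightarrow{d}N(0,\Sigma_{\mathcal A})$.*

**Theorem 1.** *Assume (1) and (A1)–(A3), and let $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. Then:*

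1. *(Sparsity)* $\Pr\big(\{(k,l):k\ge2,\ \hat d_{k,l,FAL}\ne0\}=\mathcal A_2\big)\to1$.
2. *(Asymptotic normality)* $n^{1/2}(\hat\theta_{\mathcal A,FAL}-\theta_{0,\mathcal A})\xrightarrow{d}N(0,\Sigma_{\mathcal A})$.
3. *(Equivalence to the oracle)* $n^{1/2}(\hat\theta_{\mathcal A,FAL}-\hat\theta_{\mathcal A})\xrightarrow{p}0$.

JWB state this theorem for $p=1$ and a particular pattern of zeros. Their selection statement also lists the unpenalized first slope, which is nonzero in that pattern. By part 2, its estimate is then nonzero with probability tending to one.

### 3.2 Fused Adaptive Sup-norm Estimator

Let $\mathcal B_2$ be the set of $l$ for which the true $\theta_{(l)}$ is nonzero. Let $\mathcal B$ consist of all coordinates of these blocks, the intercepts and the entries of $\mathbf d_1$. The oracle estimator $\hat\theta_{\mathcal B}$ minimizes $L$ with all other coordinates held at zero.

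**Proposition 2.** *Under (1) and (A1)–(A3), $n^{1/2}(\hat\theta_{\mathcal B}-\theta_{0,\mathcal B})\xrightarrow{d}N(0,\Sigma_{\mathcal B})$.*

**Theorem 2.** *Assume (1) and (A1)–(A3), and let $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$. Then:*

1. *(Sparsity)* $\Pr\big(\{l:\hat\theta_{(l),FAS}\ne0\}=\mathcal B_2\big)\to1$.
2. *(Asymptotic normality)* $n^{1/2}(\hat\theta_{\mathcal B,FAS}-\theta_{0,\mathcal B})\xrightarrow{d}N(0,\Sigma_{\mathcal B})$.
3. *(Equivalence to the oracle)* $n^{1/2}(\hat\theta_{\mathcal B,FAS}-\hat\theta_{\mathcal B})\xrightarrow{p}0$.

**Corollary 1.** *If $\theta_0$ satisfies (4) strictly, then Theorems 1 and 2 also hold when (3) is minimized subject to (4).*

Strictness is automatic when the model holds at every $\mathbf x\in[0,1]^p$. Indeed, the left side of (4) is the smallest gap between the $k$th and $(k-1)$th quantile functions on that cube.

### 3.3 Relation to the Printed Statements

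We read the derivative bound in (A1) of JWB as uniform in $i$. Beyond this, three points in their statements need correction.

*The rank condition.* JWB require each $\Gamma_k$ and $\Omega_k$ to be positive definite. This is impossible for $K\ge2$, since these $m\times m$ matrices have rank at most $p+1$. The usual requirement is positive definiteness of the corresponding $(p+1)\times(p+1)$ limits formed from $(1,\mathbf x_i^T)$. That requirement implies our (A3), because $\theta\mapsto(T_1\theta,\dots,T_K\theta)$ is a bijection.

*The covariance.* The printed covariance retains only the terms $k=k'$ of $V$. The other terms cannot be dropped, since the same responses are used at every level. For example, take $p=1$, $K=2$, $(\tau_1,\tau_2)=(1/3,2/3)$, $x_i=(-1)^i$ and $y_i=x_i+e_i$ with independent standard normal errors. Let $f$ be the common value of the normal density at the two quantiles. Then $\Omega_{\mathcal A}=f\,\mathrm{diag}(1,1,2)$, and the slope entry of $V_{\mathcal A}$ is $2/9+2/9+2(1/9)=2/3$. The common slope therefore has limiting variance $1/(6f^2)$, in agreement with Theorem 2.1 of Zou and Yuan (2008). The printed formula gives $1/(9f^2)$.

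*The scale of the penalty.* JWB write the penalty level as $\lambda$ and state their rate conditions for $\lambda_n$. These must be related by $\lambda=n\lambda_n$, as in (3). Suppose instead that $\lambda=\lambda_n$ in the example above. Lemma 2 of the appendix shows that $n^{1/2}\tilde d_2\xrightarrow{d}N\{0,2/(9f^2)\}$. The weight in that lemma is then $\lambda_n/|n^{1/2}\tilde d_2|$, which tends to zero in probability. Applying the lemma with $N$ empty gives the same normal limit for $n^{1/2}\hat d_2$. Thus $\Pr(\hat d_2=0)\to0$, and sparsity fails.

## 4 Comparison with Earlier Proofs

The proofs of JWB are in an online supplement that was not available to us. We therefore compare with proofs for the most closely related estimators.

The shortest one we know is that of Zou and Yuan (2008, Theorems 2.1 and 4.1). It uses Knight's identity, moment calculations for an integrated remainder, an argmin theorem for convex processes whose limit takes the value $+\infty$, and a separate sparsity argument. The last step compares the penalty weight with the global Lipschitz constant of the loss, which has order $n$. This suffices for their squared adaptive weights. In (3), however, the weight of a zero block has order $n^{3/2}\lambda_n=o(n)$. Their proof would thus need an additional local bound on the slope of the loss to reach Theorems 1 and 2.

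Hejný, Wallin and Bogdan (2025, Theorem 3.1) use such a local bound, and their last step is the closest precedent for ours. They compare the estimator with its projection onto a pattern subspace. Before doing so, they establish consistency, tightness and weak convergence of the estimator in separate steps.

Our proof replaces the expansion of the loss by the mean and variance of a sum of indicators. It replaces the separate arguments for the rate, sparsity and limiting distribution by inequality (10) below. It uses no argmin theorem, convexity lemma, optimality equations or empirical process theory.

Several ingredients are classical. Lemma 1 is the asymptotic linearity of the quantile score, as in Ruppert and Carroll (1980). The use of monotonicity to make such approximations uniform is also known; see Brown (1985), Ritov (1987) and Niemiro (1992). We include a direct proof. Centering a small ball at the linear approximation comes from Pollard (1991) and Hjort and Pollard (1993). Comparing a point with the one obtained by deleting its null coordinates goes back at least to Fan and Li (2001). Our contribution is to merge these last two comparisons into one projection, which we have not seen elsewhere.

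## Appendix: Proofs

Assume (1) and (A1)–(A3) throughout. Put

$$
W_n=S_n(0),\qquad r_n(u)=S_n(u)-W_n-\Omega u .
$$

**Lemma 1.** *We have $W_n\xrightarrow{d}N(0,V)$. For every fixed $R$, $\sup_{\|u\|\le R}\|r_n(u)\|\xrightarrow{p}0$.*

*Proof.* By (A2) and (A3), $n^{-1/2}\max_{i,k}\|z_{ik}\|\to0$ and $n^{-1}\sum_i\|z_{ik}\|^2=O(1)$. Thus $W_n$ is a sum over $i$ of independent centered vectors whose norms tend to zero uniformly. For each $i$ the events $\{y_i\le q_{ik}\}$ are nested, so the covariance matrix of $W_n$ tends to $V$. The Lindeberg–Feller theorem gives the first claim.

Fix $v$, and let

$$
t_{ik}=n^{-1/2}z_{ik}^Tv,\qquad J_{ik}=I(y_i\le q_{ik}+t_{ik})-I(y_i\le q_{ik}).
$$

Since $\max_{i,k}|t_{ik}|\to0$, (A1) gives, uniformly in $i$ and $k$,

$$
EJ_{ik}=\{f_i(q_{ik})+o(1)\}t_{ik},\qquad EJ_{ik}^2=|EJ_{ik}|=o(1).
$$

Hence $n^{-1/2}\sum_i z_{ik}J_{ik}$ has mean tending to $\Omega_kv$ and total variance at most $n^{-1}\sum_i\|z_{ik}\|^2EJ_{ik}^2\to0$. Applying Chebyshev's inequality and summing over $k$ gives $r_n(v)\xrightarrow{p}0$.

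For uniformity, fix $\delta>0$ and a finite set $F$ such that every point of norm at most $R+2\delta$ lies within $\delta$ of $F$. Suppose that $\|u\|\le R$ and $r=r_n(u)\neq0$. Choose $v\in F$ within $\delta$ of $u+2\delta r/\|r\|$, and put $h=v-u$. Then $r^Th\ge\delta\|r\|$ and $\|h\|\le3\delta$. Adding (6) to the same inequality with $u$ and $v$ exchanged gives

$$
0\le\{S_n(v)-S_n(u)\}^Th=\{r_n(v)-r+\Omega h\}^Th\le3\delta\|r_n(v)\|-\delta\|r\|+9\delta^2\|\Omega\|.
$$

Therefore

$$
\sup_{\|u\|\le R}\|r_n(u)\|\le3\max_{v\in F}\|r_n(v)\|+9\delta\|\Omega\|.
$$

The maximum is $o_p(1)$, and $\delta$ is arbitrary. ∎

**Lemma 2.** *Let $c_G\in[0,\infty]$, $G\in\mathcal G$, be random weights depending on $n$, and let $\hat\theta$ minimize*

$$
L(\theta)+n^{1/2}\sum_{G\in\mathcal G}c_G\|\theta_G\|_\infty .
$$

*Let $N$ be a union of blocks, possibly empty, with $\theta_{0,N}=0$, and let $A$ be the set of all other coordinates. Suppose that $c_G\xrightarrow{p}\infty$ for $G\subseteq N$ and $c_G\xrightarrow{p}0$ for $G\subseteq A$. Then*

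$$
\Pr(\hat\theta_N=0)\to1,\qquad n^{1/2}(\hat\theta_A-\theta_{0,A})=-\Omega_A^{-1}W_{n,A}+o_p(1). \tag{8}
$$

*Proof.* Write $Q_n(u)$ for the objective at $\theta_0+n^{-1/2}u$. Set

$$
a_n=m^{-1/2}\min_{G\subseteq N}c_G\xrightarrow{p}\infty,\qquad b_n=\sum_{G\subseteq A}c_G\xrightarrow{p}0,
$$

with $a_n=\infty$ if $N$ is empty. We work on the event $b_n<\infty$, whose probability tends to one. If $v_N=0$, then $Q_n(v)$ is finite. For any $u$, writing $h=u-v$, (6) and the triangle inequality then give

$$
Q_n(u)-Q_n(v)\ge S_n(v)^Th-b_n\|h_A\|+a_n\|h_N\|. \tag{9}
$$

Fix $\varepsilon>0$. Put $u^*=-\Omega_A^{-1}W_{n,A}$, and define the disc

$$
D=\{v:\ v_N=0,\ \|v_A-u^*\|\le\varepsilon\}.
$$

Given $u\notin D$, let $v$ be its nearest point in $D$. Then $h\ne0$, and either $h_A=0$ or $v_A-u^*=\varepsilon h_A/\|h_A\|$. By the definitions of $u^*$ and $r_n$,

$$
S_{n,A}(v)=\Omega_A(v_A-u^*)+r_{n,A}(v).
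$$

In both cases it follows that $S_{n,A}(v)^Th_A\ge\{\kappa\varepsilon-\|r_n(v)\|\}\|h_A\|$, where $\kappa>0$ is the smallest eigenvalue of $\Omega$. Substituting in (9), we obtain

$$
Q_n(u)-Q_n(v)\ge\Big(\kappa\varepsilon-b_n-\sup_D\|r_n\|\Big)\|h_A\|+\Big(a_n-\sup_D\|S_n\|\Big)\|h_N\|. \tag{10}
$$

Since $u^*=O_p(1)$, the disc lies in a fixed ball with probability arbitrarily close to one. Lemma 1 therefore gives $\sup_D\|r_n\|=o_p(1)$ and $\sup_D\|S_n\|=O_p(1)$. With probability tending to one, both coefficients in (10) are positive. On that event no $u\notin D$ is a minimizer, so every minimizer lies in $D$. As $\varepsilon$ is arbitrary, (8) follows. ∎

**Proof of Propositions 1 and 2.** Take $\mathcal G$ to be the family of blocks for the relevant penalty, and let $N$ be the union of the blocks on which $\theta_0$ vanishes. Then $A=\mathcal A$ or $A=\mathcal B$, respectively. The oracle estimator corresponds to $c_G=\infty$ for $G\subseteq N$ and $c_G=0$ otherwise. It therefore satisfies (8), and Lemma 1 gives the limit $N(0,\Sigma_A)$. ∎

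**Proof of Theorems 1 and 2.** Lemma 2 with all weights zero and $N$ empty gives $n^{1/2}(\tilde\theta-\theta_0)=O_p(1)$. Now take $N$ and $A$ as in the preceding proof. The objective (3) has weights

$$
c_G=\frac{n^{1/2}\lambda_n}{\|\tilde\theta_G\|_\infty}=\frac{n\lambda_n}{\|n^{1/2}\tilde\theta_G\|_\infty}.
$$

If $\theta_{0,G}\ne0$, the first expression tends to zero in probability. If $\theta_{0,G}=0$, the second tends to infinity in probability. Hence the penalized estimator satisfies (8).

The oracle estimator has the same expansion, which proves parts 2 and 3. By (8), the zero blocks are estimated as exactly zero with probability tending to one. The nonzero blocks are estimated consistently, so their estimates are nonzero with probability tending to one. This proves part 1. ∎

**Proof of Corollary 1.** By continuity, (4) holds on a neighborhood of $\theta_0$. With probability tending to one, all unconstrained minimizers of (3) lie in $\theta_0+n^{-1/2}D$, and this set is contained in that neighborhood. On this event the constrained and unconstrained problems have the same minimizers. ∎

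## References

Bondell, H. D., Reich, B. J. and Wang, H. (2010), Noncrossing Quantile Regression Curve Estimation. *Biometrika* **97**, 825–838.

Brown, B. M. (1985), Multiparameter Linearization Theorems. *Journal of the Royal Statistical Society, Series B* **47**, 323–331.

Fan, J. and Li, R. (2001), Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Hejný, I., Wallin, J. and Bogdan, M. (2025), Asymptotic Distribution of Low-Dimensional Patterns Induced by Non-Differentiable Regularizers under General Loss Functions. arXiv:2506.12621.

Hjort, N. L. and Pollard, D. (1993), Asymptotics for Minimisers of Convex Processes. Preprint, arXiv:1107.3806.

Jiang, L., Wang, H. J. and Bondell, H. D. (2013), Interquantile Shrinkage in Regression Models. *Journal of Computational and Graphical Statistics* **22**, 970–986.

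Knight, K. (1998), Limiting Distributions for $L_1$ Regression Estimators under General Conditions. *Annals of Statistics* **26**, 755–770.

Koenker, R. and Bassett, G. (1978), Regression Quantiles. *Econometrica* **46**, 33–50.

Niemiro, W. (1992), Asymptotics for $M$-Estimators Defined by Convex Minimization. *Annals of Statistics* **20**, 1514–1533.

Pollard, D. (1991), Asymptotics for Least Absolute Deviation Regression Estimators. *Econometric Theory* **7**, 186–199.

Ritov, Y. (1987), Tightness of Monotone Random Fields. *Journal of the Royal Statistical Society, Series B* **49**, 331–333.

Ruppert, D. and Carroll, R. J. (1980), Trimmed Least Squares Estimation in the Linear Model. *Journal of the American Statistical Association* **75**, 828–838.

Wu, Y. and Liu, Y. (2009), Variable Selection in Quantile Regression. *Statistica Sinica* **19**, 801–817.

Zou, H. (2006), The Adaptive Lasso and Its Oracle Properties. *Journal of the American Statistical Association* **101**, 1418–1429.

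Zou, H. and Yuan, M. (2008), Composite Quantile Regression and the Oracle Model Selection Theory. *Annals of Statistics* **36**, 1108–1126.
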